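# A Purification Theorem for Perfect Public Equilibria of Repeated Games with Public Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** I extend Harsanyi's purification theorem to the perfect public equilibria of infinitely repeated games with public randomization. Fix finite action sets and any finite public monitoring technology. For stage payoffs outside a closed null set, and all but countably many discount factors, every perfect public equilibrium survives slightly private preferences that are independent across agents: it is approximated, on and off the path, by exact equilibria of the perturbed games. The perturbation may be any small i.i.d. shock. If monitoring is perfect, or more generally has product form, it may also contain a small bounded type that persists forever. No rank, dimension or patience condition is imposed, and neither exceptional set can be dropped.

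&nbsp;

Harsanyi (1973) showed that in almost every finite game, every Nash equilibrium survives a small amount of private information about payoffs. This is the standard justification for treating preferences as public. It does not apply to repeated games, which have infinitely many incentive constraints and only finitely many payoff parameters.

Barton (2026) shows that the gap matters. With slightly private preferences, an agent ignores any information that neither affects her payoff nor predicts the play of others. Many familiar constructions violate this principle, the Independence of Irrelevant Information (III), and some of them are perfect public equilibria (PPE). He suggests that such equilibria can often be approximated by others that respect III, and notes that building the approximations is hard. We show that for PPE they almost always exist:

> **Purification.** In almost every finite repeated game with public monitoring and public randomization, every PPE is close to an equilibrium of every game obtained by adding small enough independent private payoff shocks.

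The following binary version of Barton's public goods game shows what must be repaired.

**Example 1 (Proportional Response).** Two agents choose contributions $a_i\in\{0,1\}$, observe them perfectly, and earn $\kappa(a_1+a_2)-a_i$, where $\kappa\in(1/2,1)$. Let $\delta>(1-\kappa)/\kappa$. Agent $j$ contributes with probability $x_j$ in the first period, and afterwards with probability
$$q+\tfrac{1-\kappa}{\delta\kappa}\,a_{i,t-1},$$
where $q$ keeps this number in $[0,1]$. Agent $i$ then earns $(1-\delta)\kappa x_j+\delta\kappa q$ whatever she does, so this is an equilibrium.

Now give the agents private cost shocks with a density. If $j$ reacts only to $i$'s last action, then $j$'s last action has no bearing on $i$'s incentives, and $i$ will not react to it. The equilibrium cannot survive in this form. By Corollary 2, it can nevertheless be approximated at all but countably many such $\delta$, even if part of each agent's cost is persistent.

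The approximating equilibria let the public lotteries over future play depend slightly on the whole history. The proof that this can be done has three steps.

1. **Slack.** At all but countably many discount factors, every PPE is close to a finite automaton whose continuation payoffs can be moved in any direction within the affine hull of the equilibrium payoff set.
2. **Genericity.** For generic payoffs, such moves can offset any small change in incentives. The difficulty is that the hull may have low dimension and itself depends on the payoffs. We show that pinning down the hull uses up at least as many payoff parameters as the hull has.
3. **Restoring incentives.** Shocks also push payoffs out of the hull, where we cannot correct them, and mixing can magnify such errors from one period to the previous one. They stay small because the equilibrium payoff set is the *largest* bounded self-generating set.

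### Related Literature

The closest result is that of Bhaskar, Mailath and Morris (2008). They study the one-period-memory equilibria of Ely and Välimäki (2002) in the prisoner's dilemma with perfect monitoring and i.i.d. shocks. These generally cannot be purified with one-period memory, but the completely mixed ones can be with infinite memory. They need no public randomization. We use it, and in exchange cover generic stage games, all public monitoring technologies, all PPE and, under product monitoring, persistent types.

Doraszelski and Escobar (2010) purify the stationary Markov equilibria of generic stochastic games. Their payoffs vary independently across states, so the result does not reach history-dependent play in a repeated game. Bhaskar, Mailath and Morris (2013) obtain negative results under sequential moves and bounded memory. Chassang and Takahashi (2011) study the more demanding test of robustness to correlated private information. McLean, Obara and Postlewaite (2023) obtain robustness by constructing uniformly strict equilibria for patient agents under detectability and identifiability conditions.

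Several of our tools are borrowed. Self-generation and monotonicity in the discount factor are from Abreu, Pearce and Stacchetti (1990). Public lotteries are used to tune incentives by Ellison (1994), and to obtain purification in a two-period game by Bhaskar and van Damme (2002). Generic local triviality is applied to games by Blume and Zame (1994). Our fixed point uses the coordinates of Kohlberg and Mertens (1986), and is in the spirit of the proof of Harsanyi's theorem by Govindan, Reny and Robson (2003). Lemma 2 is a linear analogue of a theorem of Bondy (1972).

## 1 Base Model

Agents $i=1,\dots,N$ have finite action sets $A_i$. Write $A=\prod_iA_i$ and $\mathcal A=\prod_i\Delta A_i$, and extend functions on $A$ multilinearly to $\mathcal A$. Stage payoffs are $u\in\mathbb U:=(\mathbb R^A)^N$.

Each period $t=0,1,\dots$ begins with an independent public sunspot $\xi_t$, uniform on $[0,1]$. The agents then act, and a public signal $y_t$ is drawn from $\pi(\cdot|a_t)$ on a finite set $Y$. Agents maximize average discounted payoffs with a common factor $\delta\in(0,1)$. Put $D=\delta/(1-\delta)$.

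Monitoring has **product form** if $y=(y_i)_i$ and $\pi(y|a)=\prod_i\pi_i(y_i|a_i)$. Perfect monitoring is a special case.

A public strategy profile $\sigma$ is a Borel map from public histories $h_t=(\xi_0,y_0,\dots,y_{t-1},\xi_t)$ to $\mathcal A$. It is a **PPE** if it is a Nash equilibrium after every public history. Under perfect monitoring this is subgame perfection. Let $E(\delta)$ be the set of PPE payoffs, which is nonempty and convex.

For $x:Y\to\mathbb R^N$, define the vector $P_i(\alpha,x)\in\mathbb R^{A_i}$ by
$$P_i(\alpha,x)(a_i)=u_i(a_i,\alpha_{-i})+\sum_y\pi(y|a_i,\alpha_{-i})\,x_i(y).$$
A pair $(\alpha,w)$ **decomposes** $v\in\mathbb R^N$ if, for every $i$,
$$v_i=(1-\delta)\,\alpha_i\cdot P_i(\alpha,Dw)\qquad\text{and}\qquad v_i=(1-\delta)\max P_i(\alpha,Dw).\tag{1}$$
A set $W$ is **$\eta$-self-generating** if every $v\in W$ satisfies (1) to within $\eta$ for some $(\alpha,w)$ with $w(Y)\subseteq\operatorname{conv}W$. We use three standard facts (Abreu, Pearce and Stacchetti 1990; Mailath and Samuelson 2006, Chapter 7):

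- **(F1)** A bounded $0$-self-generating set lies in $E(\delta)$.
- **(F2)** $E(\delta)$ is the convex hull of the vectors decomposed by pairs with $w(Y)\subseteq E(\delta)$.
- **(F3)** $E(\delta')\subseteq E(\delta)$ if $\delta'<\delta$. (Restart the equilibrium with probability $1-\delta'/\delta$ after each period.)

To compare strategies, define a **test** to be a signal sequence $(y_0,\dots,y_{T-1})$ together with a continuous function $\varphi:\mathcal A^{T+1}\to[0,1]$. Its value at $\sigma$ is
$$\mathbb E\,\varphi(\sigma(h_0),\dots,\sigma(h_T)),$$
where the histories combine the given signals with random sunspots. The signals need not have positive probability under $\sigma$, so tests also see off-path behaviour.

We give profiles the weakest topology in which all test values are continuous. It has a countable base, because a countable dense family of functions $\varphi$ suffices. The probability of any finite sequence of actions and signals is a test value, so payoffs are continuous.

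### 1.1 Private Preferences

In a **perturbation of size $\varepsilon$**, agent $i$'s payoff in period $t$ is
$$u_i(a)+\theta_i(a)+\omega_{i,t}(a).$$
She privately learns the persistent type $\theta_i\in\mathbb R^A$ at the start, and the transient shock $\omega_{i,t}\in\mathbb R^A$ before acting in period $t$. All these vectors are independent, the law of $\omega_{i,t}$ does not depend on $t$, and
$$\|\theta_i\|_\infty\le\varepsilon,\qquad \mathbb E\|\omega_{i,t}\|_\infty\le\varepsilon.$$
Otherwise she observes only her own actions and the public history. The perturbation is **admissible** if either all $\theta_i$ are zero or monitoring has product form.

We consider strategies that depend on $(h_t,\theta_i,\omega_{i,t})$, together with public beliefs $\mu_i(h)$ on the support of $\theta_i$. The **aggregate** $\sigma_i(h)$ is the distribution of $i$'s action at $h$ when $\theta_i\sim\mu_i(h)$. These form an **equilibrium** if:

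- **(a)** $\mu_i$ starts at the prior, and its update depends only on $(h,y_i)$ and obeys Bayes' rule whenever $y_i$ has positive probability. This is vacuous if all $\theta_i$ are zero.
- **(b)** After every public history, every type of agent $i$ acts optimally against $\sigma_{-i}$.

Such an equilibrium is a perfect Bayesian equilibrium, with deviations allowed to use all private information. Without persistent types, the play of others depends only on the public history and fresh shocks. With product monitoring, the likelihood of a history factors across agents, so an agent's private history adds nothing to the public beliefs about others.

Suppose the transient shocks have densities, which is Barton's prevalence condition. Continuation values do not depend on the current shock, so at each history the optimal action is almost surely unique. No agent then relies on indifference.

**Definition 1.** A PPE $\sigma$ is **purifiable** if for every neighbourhood $O$ of $\sigma$ there is $\varepsilon>0$ such that every admissible perturbation of size $\varepsilon$ has an equilibrium whose aggregate lies in $O$.

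The same $\varepsilon$ must work for all distributions of types and shocks.

## 2 Purification

**Theorem 1.** *Fix finite action sets and a finite public monitoring technology $\pi$, and allow public randomization. There is a closed Lebesgue-null set $\mathcal N\subset\mathbb U$ with the following property. For every $u\notin\mathcal N$, and all but countably many $\delta\in(0,1)$, every PPE is purifiable.*

The next three subsections carry out the three steps described in the introduction.

### 2.1 Slack

An **automaton** has a finite state set $S$, an initial lottery, action profiles $\alpha^s\in\mathcal A$, and transition lotteries $p^s(\cdot|y)\in\Delta S$ that are resolved by the sunspots. Let $v^s$ be the payoff starting from $s$, and put $w^s(y)=\sum_{s'}p^s(s'|y)v^{s'}$.

The automaton is a **full-support equilibrium** if every $(\alpha^s,w^s)$ decomposes $v^s$ and every transition lottery has full support. It is then a PPE. It is **slack** if in addition the $v^s$ affinely span $\operatorname{aff}E(\delta)$.

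**Lemma 1.** *Let $O$ be an open set containing a PPE $\sigma$ at $\delta'$. For all $\delta>\delta'$ close enough to $\delta'$, the set $O$ contains a full-support equilibrium at $\delta$ whose values affinely span $\operatorname{aff}E(\delta')$.*

*Proof.* It suffices to approximate finitely many tests, which we may take to have a common length $T$.

The mean of a bounded random vector is a convex combination of finitely many of its values. So we can replace $\xi_0$ by a finite lottery that preserves the expected payoff and all the test values. For each retained $\xi_0$ and each $y_0$, replace $\xi_1$ by a finite lottery that preserves the continuation payoff and the conditional values of the tests beginning with $y_0$. Continue to date $T$. This gives a finite tree with the same test values as $\sigma$. Each node carries a pair $(\alpha,w)$, with $w(Y)\subseteq E(\delta')$, that decomposes its payoff at $\delta'$.

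Fix $c$ in the relative interior of $E(\delta')$, and put $\lambda=\delta'/\delta$ and $\chi=(1-\delta)/(1-\delta')$. For any pair $(\alpha,w)$ with $w(Y)\subseteq E(\delta')$ that decomposes some $v$ at $\delta'$, define
$$\tilde v=c+\chi(v-c),\qquad \tilde w=c+\lambda\chi(w-c).$$
Since
$$(1-\delta)u+\delta\tilde w=\chi\big[(1-\delta')u+\delta'w\big]+(1-\chi)c,$$
the pair $(\alpha,\tilde w)$ decomposes $\tilde v$ at $\delta$.

By (F2), the vectors $\tilde v$ have convex hull $c+\chi(E(\delta')-c)$. The compact set $Z=c+\lambda\chi(\operatorname{cl}E(\delta')-c)$ lies in the relative interior of this hull. Hence finitely many pairs have values $\tilde v$ whose convex hull contains $Z$ in its interior relative to $\operatorname{aff}E(\delta')$.

Take these pairs and the nodes of the tree as states. Every point of $Z$ is the mean of the state values $\tilde v$ under some full-support lottery. Let $p^\circ$ be such a lottery for $c$.

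Start with the tree's initial lottery. At a tree node before date $T$, follow the tree with probability $\lambda$ and draw from $p^\circ$ otherwise. This lottery has mean $\tilde w(y)$. At any other state, use any full-support lottery with mean $\tilde w(y)\in Z$.

The vectors $\tilde v$ solve the value equations of this automaton, so they are its values, and it is a full-support equilibrium. Along any signal sequence it follows the tree through date $T$ with probability at least $\lambda^T$. Its test values are therefore within $1-\lambda^T$ of those of $\sigma$. ∎

**Proposition 1.** *For every $u$ and all but countably many $\delta$, every neighbourhood of every PPE contains a slack automaton.*

*Proof.* By (F3), $\operatorname{aff}E(\delta)$ increases with $\delta$, so it is locally constant except at finitely many points. Discard these points.

For $O$ in a countable base, let $X_O$ be the set of remaining $\delta$ at which $O$ contains a PPE but no slack automaton. By Lemma 1, each point of $X_O$ is the left endpoint of an open interval that misses $X_O$. These intervals are pairwise disjoint, so $X_O$ is countable. Take the union over $O$. ∎

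### 2.2 Genericity

For a linear subspace $V\subseteq\mathbb R^N$, let
$$\Gamma(u,V)=\big\{(\alpha,x)\in\mathcal A\times V^Y:\ \alpha_i\cdot P_i(\alpha,x)=\max P_i(\alpha,x)\ \text{for all }i\big\}.$$
This records the action profiles that rewards in $V$ can enforce. A **bonus** is a vector $b\in\prod_i\mathbb R^{A_i}$, and $u+b$ denotes the game with payoffs $u_i(a)+b_i(a_i)$.

**Definition 2.** The pair $(u,V)$ is **stable** if for every $(\alpha,x)\in\Gamma(u,V)$ there is a continuous map
$$b\mapsto(\alpha(b),x(b))\in\Gamma(u+b,V),$$
defined near $b=0$, with $(\alpha(0),x(0))=(\alpha,x)$.

We need stability when $V$ is the direction space of $\operatorname{aff}E(\delta)$. This space depends on $u$, so genericity for each fixed $V$ would not be enough. We first record a fact about product distributions.

**Lemma 2.** *Let $\alpha^0,\dots,\alpha^k\in\mathcal A$ be linearly independent as distributions on $A$. For a set $C$ of agents, let $M_C\subseteq\mathbb R^{k+1}$ consist of the vectors $(f(\alpha^l))_{l=0}^k$, where $f:A\to\mathbb R$ depends only on the actions of $C$. The agents can be ordered so that*
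$$\dim M_{\{1,\dots,j-1\}}\ge\min(j,k+1)\qquad\text{for }j=1,\dots,N.\tag{2}$$

*Proof.* The spaces $M_C$ increase with $C$. The space $M_\emptyset$ has dimension one, and the set of all agents gives $\mathbb R^{k+1}$.

Because each $\alpha^l$ is a product distribution, for $j\notin C$ the space $M_{C\cup\{j\}}$ is spanned by coordinatewise products of vectors from $M_C$ and $M_{\{j\}}$. Suppose no $j\notin C$ enlarges $M_C$. Then $M_C$ is closed under multiplication by every such $M_{\{j\}}$. Adding all the remaining agents therefore leaves it unchanged, so $M_C=\mathbb R^{k+1}$.

We can thus add agents one at a time, raising the dimension at each step until it reaches $k+1$. ∎

We use the following facts about semi-algebraic sets (Bochnak, Coste and Roy 1998, Chapter 2 and Theorem 9.3.2).

- Sets defined by first-order formulas in polynomial inequalities are semi-algebraic.
- Projections and closures do not raise dimension. The boundary of a semi-algebraic subset of $\mathbb R^m$ has dimension less than $m$.
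- **Hardt's theorem.** Let $\phi:X\to\mathbb R^m$ be continuous and semi-algebraic. Then $\mathbb R^m$ has a finite semi-algebraic partition such that, over each piece, $\phi$ is semi-algebraically homeomorphic to the projection of a product onto that piece. In particular, $\dim X$ is at most $\dim\phi(X)$ plus the largest dimension of a fibre.

**Proposition 2.** *There is a closed null set $\mathcal N\subset\mathbb U$ such that the following holds for $u\notin\mathcal N$. If a slack automaton exists at $\delta$, and $V$ is the direction space of $\operatorname{aff}E(\delta)$, then $(u,V)$ is stable.*

*Proof.* Let $\mathcal F\subseteq\mathbb U$ be the space of **pure externalities**, meaning the $f$ for which each $f_i$ is independent of $a_i$. Fix a complement $\mathcal G$, and write $u=g+f$ with $g\in\mathcal G$ and $f\in\mathcal F$. Externalities do not affect best responses, so $\Gamma(u,V)=\Gamma(g,V)$.

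*Step 1: coordinates for affine subspaces.* Fix an ordering of the agents and a set $K$ of $k$ agents. Consider the subspaces
$$L_\beta=\Big\{v\in\mathbb R^N:\ v_j=\beta_{j0}+\sum_{i\in K,\ i<j}\beta_{ji}v_i\ \text{ for all }j\notin K\Big\},\qquad\beta\in\mathbb R^n,$$
with direction spaces $V_\beta$. The number of parameters satisfies
$$n=\sum_{j\notin K}\big(1+|\{i\in K:i<j\}|\big)\le\sum_{j\notin K}\min(j,k+1).\tag{3}$$
For any ordering, every $k$-dimensional affine subspace has this form: take $K$ to be the coordinates that are not affine functions of earlier coordinates on it.

Apply Hardt's theorem to the projection of
$$\{(\beta,g,\alpha,x):(\alpha,x)\in\Gamma(g,V_\beta)\}$$
onto $(\beta,g)$. Let $H$ be the union of the boundaries of the pieces, so that
$$\dim H<n+\dim\mathcal G.\tag{4}$$
If $(\beta,g)\notin H$, the projection is a product near $(\beta,g)$, so a continuous local section passes through every point of the fibre. Hold $\beta$ fixed and evaluate this section at the $\mathcal G$-component of $g+b$. This shows that $(g+f,V_\beta)$ is stable for every $f$.

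*Step 2: the exceptional set.* Let $B$ be the set of $(\beta,g,f)$ such that $(\beta,g)\in H$ and there are points $(\alpha^l,x^l)\in\Gamma(g,V_\beta)$, $l=0,\dots,k$, with two properties:

- **(i)** The profiles $\alpha^l$ satisfy (2) in the fixed ordering.
- **(ii)** Each point has a neighbourhood in $\Gamma(g,V_\beta)$ on which $(g+f)(\alpha)\in L_\beta$.

The set $B$ is semi-algebraic. We bound the dimension of its fibre over a given $(\beta,g)$.

Fix a countable dense subset of $\Gamma(g,V_\beta)$. It does not depend on $f$. Properties (i) and (ii) survive small moves of the points within $\Gamma(g,V_\beta)$, so the points can be taken from this subset.

For each of the countably many resulting tuples, the requirements $(g+f)(\alpha^l)\in L_\beta$ are affine equations in $f$, with linear part
$$f\mapsto\Big(f_j(\alpha^l)-\sum_{i\in K,\ i<j}\beta_{ji}f_i(\alpha^l)\Big)_{j\notin K,\ 0\le l\le k}.$$
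Set $f_i=0$ for $i\in K$, and let each remaining $f_j$ be an arbitrary function of $a_1,\dots,a_{j-1}$. These choices lie in $\mathcal F$, so the rank of the linear part is at least $\sum_{j\notin K}\dim M_{\{1,\dots,j-1\}}$. By (2) and (3), this is at least $n$.

The fibre is thus covered by countably many affine spaces of dimension at most $\dim\mathcal F-n$. Being semi-algebraic, it has at most that dimension. Together with (4), this gives
$$\dim B<\dim\mathcal G+\dim\mathcal F=\dim\mathbb U.$$
Let $\mathcal N$ be the closure of the union of the sets $\{g+f:(\beta,g,f)\in B\}$ over the finitely many orderings and sets $K$. It is closed and has dimension less than $\dim\mathbb U$, so it is null.

*Step 3: the equilibrium hull.* Take $u\notin\mathcal N$ and a slack automaton. Let $L=\operatorname{aff}E(\delta)$ have dimension $k$, and fix $c\in L$. Put
$$x^s=D(w^s-c),\tag{5}$$
so that $(\alpha^s,x^s)\in\Gamma(u,V)$.

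By slackness, each $w^s(y)$ is interior to $E(\delta)$ relative to $L$. So if $(\alpha,x)\in\Gamma(u,V)$ is close to $(\alpha^s,x^s)$, then $w=c+x/D$ takes values in $E(\delta)$. By (F2),
$$(1-\delta)u(\alpha)+\delta\sum_y\pi(y|\alpha)w(y)\in L,$$
and therefore $u(\alpha)\in L$. Thus every $(\alpha^s,x^s)$ has property (ii).

The values $v^s$ span $L$ and are averages of the vectors $u(\alpha^{s'})$. We can therefore choose $k+1$ states with affinely independent stage payoffs. Their action distributions are affinely independent, and hence linearly independent.

Order the agents by Lemma 2, and write $L=L_\beta$ in that ordering. Both (i) and (ii) hold. Since $u\notin\mathcal N$, we must have $(\beta,g)\notin H$, and Step 1 gives stability. ∎

### 2.3 Restoring Incentives

The next lemma is a standard upper-hemicontinuity statement. We will use it inside the construction, to bound the errors that we cannot correct.

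**Lemma 3.** *Fix $u$ and $\delta$. For every $\rho>0$ there is $\eta>0$ such that every $\eta$-self-generating subset of $\{v:\|v\|_\infty\le\|u\|_\infty+3\}$ lies within distance $\rho$ of $E(\delta)$.*

*Proof.* Otherwise take counterexamples with $\eta\to0$. Along a subsequence their closures converge in the Hausdorff metric to a compact set $W$, and their convex hulls converge to $\operatorname{conv}W$. Passing to the limit in (1) shows that $W$ is $0$-self-generating. But $W$ contains a point at distance at least $\rho$ from $E(\delta)$, contrary to (F1). ∎

**Proposition 3.** *Let $V$ be the direction space of $\operatorname{aff}E(\delta)$. If $(u,V)$ is stable, then every slack automaton at $\delta$ is purifiable.*

*Proof.* We keep the states and the initial lottery, and let behaviour depend on the **node** $h=(s_0,y_0,\dots,y_{t-1},s_t)$. Throughout, $s$ is the last state of $h$, the successors of $h$ are written $hys'$, and $|\cdot|$ is the Euclidean norm.

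Fix $\gamma>0$. For small $\varepsilon$, we construct an equilibrium whose aggregate actions $\alpha_h$ and transition lotteries $p_h$ are within $\gamma$ of $\alpha^s$ and $p^s$ at every node. As $\gamma\to0$, every test value then converges to that of the automaton.

*Step 1: controls.* Fix $c\in L=\operatorname{aff}E(\delta)$ and define $x^s$ by (5). Stability supplies continuous maps $(\alpha^s(b),x^s(b))$ through the points $(\alpha^s,x^s)$.

Since the $v^s$ span $L$, there is a linear map $R:V\to\mathbb R^S$ with
$$\sum_{s'}R(d)_{s'}=0,\qquad\sum_{s'}R(d)_{s'}v^{s'}=d.$$
Given a small bonus $b_h$ and a small shift $d_h\in V$, set
$$p_h(\cdot|y)=p^s(\cdot|y)+R\Big(\frac{x^s(b_h)(y)-x^s(y)}{D}+d_h\Big).\tag{6}$$
This is a lottery because $p^s(\cdot|y)$ has full support, and it satisfies
$$D\sum_{s'}p_h(s'|y)v^{s'}=x^s(b_h)(y)+D(c+d_h).\tag{7}$$
The control $b_h$ will correct incentives, and $d_h$ will correct the level of payoffs within $L$.

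*Step 2: a finite horizon.* Fix a horizon $T\ge1$ and a number $\rho>0$, to be chosen below. Add to each transient shock an independent vector uniform on $[-\varepsilon/T,\varepsilon/T]^A$. The resulting shock, still written $\omega$, has a density and satisfies $\mathbb E\|\omega\|_\infty\le2\varepsilon$.

The unknowns are $(\alpha_h,b_h,d_h)$ at nodes of depth less than $T$, and a belief about $\theta_i$ for each pair $(h,y_i)$. The latter serves as $\mu_{i,hys'}$ at the corresponding successors. Beliefs at initial nodes are the priors. Without persistent types, all beliefs are the point mass at zero.

Define values for every $\theta\in[-\varepsilon,\varepsilon]^A$ by backward recursion. At depth $T$, let $J_{i,h}(\theta)=v_i^s$. Let $\hat J_{i,h}$ denote $J_{i,h}$ **clipped** to the interval $[v^s_i-\rho,v^s_i+\rho]$. At earlier nodes, put
$$
\begin{aligned}
Q_{i,h}(\theta)(a_i)&=(u_i+\theta)(a_i,\alpha_{h,-i})+D\sum_{y,s'}\pi(y|a_i,\alpha_{h,-i})\,p_h(s'|y)\,\hat J_{i,hys'}(\theta),\\
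J_{i,h}(\theta)&=(1-\delta)\,\mathbb E\max\big[Q_{i,h}(\theta)+\omega_i(\cdot,\alpha_{h,-i})\big].
\end{aligned}\tag{8}
$$
The maximizer in (8) is almost surely unique. Let $m_{i,h}(\theta)\in\Delta A_i$ be its law. The functions $Q$, $J$ and $m$ are jointly continuous in $\theta$ and the unknowns. Since clipping is 1-Lipschitz, induction gives
$$|J_{i,h}(\theta)-J_{i,h}(0)|\le\varepsilon.\tag{9}$$

Let $\theta\sim\mu_{i,h}$. By (7) and the clipping,
$$Q_{i,h}(\theta)+\omega_i(\cdot,\alpha_{h,-i})=P_i(\alpha_h,x^s(b_h))+D(c_i+d_{h,i})\mathbf 1+\zeta_{i,h},\tag{10}$$
where the random vector $\zeta_{i,h}$ satisfies
$$\mathbb E\|\zeta_{i,h}\|_\infty\le\eta:=3\varepsilon+D\rho.$$
The same bound holds for each fixed $\theta$.

*Step 3: a fixed point.* We define an update of the unknowns. At node $h$, abbreviate $\bar\alpha=\alpha^s(b_h)$ and $\bar x=x^s(b_h)$. Put
$$z_i=\bar\alpha_i+P_i(\bar\alpha,\bar x)+b_{h,i},\qquad \Psi_i(e)=\mathbb E\max(e+\zeta_{i,h})\quad\text{for }e\in\mathbb R^{A_i}.$$
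The function $\Psi_i$ is convex and differentiable, and its gradient is the law of the maximizer. Let $e_i$ minimize $\Psi_i(e)+\frac12|e-z_i|^2$, and set
$$q_i=z_i-e_i=\nabla\Psi_i(e_i)\in\Delta A_i.\tag{11}$$
The minimizer is unique, so $q_i$ is continuous in the unknowns.

If $\Psi_i$ were replaced by $\max$, the minimizer would be $z_i-\bar\alpha_i$. This is because $\bar\alpha_i$ is a best response to $P_i(\bar\alpha,\bar x)+b_{h,i}$, and hence a subgradient of $\max$ there. The two objectives are 1-strongly convex and differ by at most $\eta$, so
$$|q_i-\bar\alpha_i|\le\sqrt{2\eta}.\tag{12}$$

Let $\Pi$ be the orthogonal projection onto $V$, and write $J_h(0)=(J_{i,h}(0))_i$. The update is
$$
\begin{aligned}
\alpha_h'&=q,\\
b_h'&=q-\bar\alpha+P(q,\bar x)-P(\bar\alpha,\bar x),\\
d_h'&=d_h-\delta^{-1}\Pi\big(J_h(0)-v^s\big).
\end{aligned}
$$
The updated belief at $(h,y_i)$ is any probability $\mu'$ on the support of $\theta_i$ such that
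$$\Big(\int\ell\,d\mu_{i,h}\Big)\mu'=\ell\,\mu_{i,h},\qquad\text{where }\ell(\theta)=\pi_i(y_i|m_{i,h}(\theta)).\tag{13}$$
This correspondence has a closed graph and nonempty convex values, when beliefs carry the weak topology.

We next find an invariant domain. By (1) and (5),
$$v_i^s=(1-\delta)\max P_i(\alpha^s,x^s)+\delta c_i.$$
Also $d'_h=-\delta^{-1}\Pi(J_h(0)-v^s-\delta d_h)$. So (10) and (12) give, for small $b_h$,
$$|d_h'|\le C\big(|\alpha_h-\alpha^s|+|\bar x-x^s|+\eta\big),\qquad |b_h'|\le C\sqrt\eta,\qquad|\alpha'_h-\bar\alpha|\le C\sqrt\eta.$$
Here $C\ge1$ depends only on the unperturbed game and the automaton. Make the following choices in order.

1. Choose $r_1$ so that (6) is a lottery within $\gamma$ of $p^s$ whenever $|d_h|\le r_1$ and $|\bar x-x^s|\le r_1$.
2. Choose $r_2\le\gamma$ with $Cr_2\le r_1/3$.
3. Choose $r_3$ so that $|b|\le r_3$ implies $C|x^s(b)-x^s|\le r_1/3$ and $|\alpha^s(b)-\alpha^s|\le r_2/2$ for all $s$.
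4. Choose $\rho$ and an upper bound on $\varepsilon$ so that $C\eta\le r_1/3$ and $C\sqrt\eta\le\min(r_2/2,r_3)$.

None of these choices depends on $T$ or on the distributions. The update preserves the compact convex set on which
$$|d_h|\le r_1,\qquad|\alpha_h-\alpha^s|\le r_2,\qquad|b_h|\le r_3\qquad\text{for all }h.$$
By the Kakutani–Fan–Glicksberg theorem, it has a fixed point.

At a fixed point, $q=\alpha_h$, and the equation for $b_h$ reads $z=\alpha_h+P(\alpha_h,\bar x)$. Then (11) gives $e_i=P_i(\alpha_h,\bar x)$ and $\alpha_{h,i}=\nabla\Psi_i(e_i)$. Using (10) and the equation for $d_h$, we obtain
$$\alpha_{h,i}=\int m_{i,h}\,d\mu_{i,h},\qquad \Pi\big(J_h(0)-v^s\big)=0.\tag{14}$$

*Step 4: the clipping never binds.* Take $\varepsilon\le\min(1,\rho/2)$ so small that Lemma 3 places $8\varepsilon$-self-generating sets within $\rho/2$ of $E(\delta)$. We argue by backward induction. Clipping does not bind at depth $T$. Suppose it does not bind at any depth greater than $t$.

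Take a node $h$ of depth between $t$ and $T-1$. Put
$$w(y)=\sum_{s'}p_h(s'|y)J_{hys'}(0),\qquad U_i=(1-\delta)P_i(\alpha_h,Dw).$$
Then $U_i=(1-\delta)Q_{i,h}(0)$, and so
$$|J_{i,h}(0)-\max U_i|\le2\varepsilon.$$
By (9), $\|(1-\delta)Q_{i,h}(\theta)-U_i\|_\infty\le\varepsilon$ for every $\theta$. The action chosen in (8) therefore loses at most $2\varepsilon+2\|\omega_i\|_\infty$ in terms of $U_i$. Averaging and using (14),
$$\alpha_{h,i}\cdot U_i\ge\max U_i-6\varepsilon.$$

It follows that the vectors $J_h(0)$ at depths $t,\dots,T$, together with all the $v^s$, form an $8\varepsilon$-self-generating set. They are bounded by $\|u\|_\infty+3\varepsilon$. Each therefore lies within $\rho/2$ of $E(\delta)$, and hence within $\rho/2$ of $L$.

By (14), the point of $L$ nearest to $J_h(0)$ is $v^s$. So $|J_h(0)-v^s|\le\rho/2$, and (9) gives $|J_{i,h}(\theta)-v_i^s|\le\rho$ for all $\theta$. Clipping does not bind at depth $t$, which completes the induction.

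*Step 5: the infinite horizon.* By Step 4, (8) is the true Bellman equation of the $T$-period problem with terminal values $v^s$. Let $\nu^T_{i,h}$ be the joint law of $i$'s type, shock and action at $h$. These laws are tight. There are countably many nodes, so along a subsequence $T\to\infty$ all the $\alpha_h$, $p_h$, $\mu_{i,h}$ and $\nu^T_{i,h}$ converge.

By discounting, the value functions converge, uniformly in $\theta$, to the optimal infinite-horizon values against the limiting aggregate. The limit $\nu_{i,h}$ has the following properties.

- The type and the shock are independent. The type has law $\mu_{i,h}$, and the shock has its original law.
- The action has law $\alpha_{h,i}$.
- The action is almost surely optimal. Indeed, the loss from the chosen action is a continuous function that vanishes $\nu^T_{i,h}$-almost surely and converges locally uniformly.
- Bayes' rule holds. Equation (13) says that the $\theta$-marginal of $\pi_i(y_i|a_i)\,\nu^T_{i,h}$ equals its total mass times the updated belief, and this passes to weak limits.

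Let $i$'s strategy at $h$ be the conditional law of the action given the type and shock under $\nu_{i,h}$. On the null set where this is not optimal, replace it by an optimal action. Requirements (a) and (b) hold, and $\alpha_h$ and $p_h$ are within $\gamma$ of $\alpha^s$ and $p^s$ at every node. ∎

*Proof of Theorem 1.* Take $u$ outside the set $\mathcal N$ of Proposition 2, and $\delta$ outside the countable set of Proposition 1. Let $O$ be an open neighbourhood of a PPE. By Proposition 1, it contains a slack automaton. By Propositions 2 and 3, that automaton is purifiable. Since $O$ is also a neighbourhood of the automaton, every small enough admissible perturbation has an equilibrium with aggregate in $O$. ∎

## 3 Applications

The first application says that the payoff set computed with public preferences is the correct limit of the sets with private preferences. "Equilibrium" has the meaning of Section 1.1.

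**Corollary 1.** *Let $(u,\delta)$ be as in Theorem 1. As $\varepsilon\to0$, the set of ex ante equilibrium payoffs of an admissible perturbation of size $\varepsilon$ converges to $E(\delta)$ in Hausdorff distance, uniformly over perturbations. In particular, the PPE payoff set is continuous in the stage payoffs at $u$.*

*Proof.* An equilibrium payoff is within $2\varepsilon$, in each coordinate, of the unperturbed payoff of its aggregate. Applying Theorem 1 to a finite net of $E(\delta)$ shows that all of $E(\delta)$ is approximated.

Conversely, take any equilibrium of a perturbation, and let $J_{i,h}(\theta)$ be the optimal value of type $\theta$ at public history $h$. These values satisfy (9). The estimates in Step 4, with the sum over $s'$ replaced by an integral over the sunspot, show that the vectors $J_h(0)$ form an $8\varepsilon$-self-generating set. By Lemma 3 they are close to $E(\delta)$. Since $E(\delta)$ is convex, so is the ex ante payoff.

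For the last claim, take deterministic shocks. ∎

Games of applied interest are often symmetric or linear, and so may lie in $\mathcal N$. For these, genericity can be replaced by two checkable conditions. Monitoring has **individual full rank** if, for every $i$ and $\alpha_{-i}$, the vectors $\pi(\cdot|a_i,\alpha_{-i})$, $a_i\in A_i$, are linearly independent. Perfect monitoring has this property.

**Corollary 2.** *Suppose monitoring has individual full rank, and let $u$ be arbitrary. For all but countably many $\delta$ at which $E(\delta)$ has nonempty interior, every PPE is purifiable.*

*Proof.* Here $V=\mathbb R^N$. Take $(\alpha,x)\in\Gamma(u,V)$. By full rank there are vectors $\tau_i(b)\in\mathbb R^Y$, linear in $b$, with
$$\sum_y\pi(y|a_i,\alpha_{-i})\,\tau_i(b)(y)=b_i(a_i)\qquad\text{for all }a_i.$$
Then $\alpha(b)=\alpha$ and $x_i(b)=x_i-\tau_i(b)$ show that $(u,V)$ is stable. Apply Propositions 1 and 3. ∎

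In Example 1, the payoffs fill a square as $(x_1,x_2)$ varies, so Corollary 2 applies. There is no conflict with III. In the approximating equilibrium, the lotteries (6) depend on the history, so past actions carry a little information about the future play of others. This is the second of Barton's two remedies, in which otherwise irrelevant information comes to predict what others will do. Here the equilibrium supplies that information itself, with no change to the monitoring.

## 4 The Limits of Purification

Neither exceptional set in Theorem 1 can be removed.

Some payoffs must be excluded. If $u=0$, every profile is a PPE at every $\delta$. A small bonus for one action of each agent destroys all but one of them.

Some discount factors must also be excluded, and this is so on an open set of games.

**Example 2 (Grim Trigger at the Threshold).** Consider a prisoner's dilemma with perfect monitoring. Agent $i$ earns $1$ from mutual cooperation, $0$ from mutual defection, $1+g_i$ from defecting alone, and $-l_i$ from cooperating alone. Suppose
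$$g_1>g_2>0,\qquad l_1>g_1,\qquad l_2>g_1(1+g_2).$$
Together with their positive affine transformations, these games form an open set. Choose $\delta$ so that $D=g_1$. Grim trigger is then a PPE.

Now raise $g_1$ by any $\varepsilon>0$, keeping $\delta$ fixed. Agent 2's continuation payoffs lie in $[0,1+g_2]$. Since $l_2>D(1+g_2)$, she never cooperates when agent 1 is sure to defect. So at every history, either agent 2 surely defects or cooperation is optimal for agent 1.

In both cases agent 1's payoff is at most $(1-\delta)+\delta\bar v$, where $\bar v$ is the supremum of his equilibrium payoffs. Hence $\bar v\le1$. His continuation payoffs are also nonnegative, so they can deter a one-period gain of at most $D$. His gain from defecting is at least $\min(g_1+\varepsilon,l_1)>D$.

Thus agent 1 always defects, and so does agent 2. Grim trigger is not purifiable. By Lemma 3 and the estimates of Step 4, equilibrium payoffs remain near zero if we also add small enough shocks with a density.

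Three restrictions remain, and we make no claim without them. The proof uses public randomization throughout. It treats public equilibria only, so it does not cover private strategies such as Barton's atonement equilibrium with three or more agents. Finally, persistent types are allowed only under product monitoring. Under other technologies, the public signal can correlate the agents' persistent types, and their actions need no longer be independent given the public history.
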